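\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[section]{algorithm}
\usepackage{algorithmic}
\usepackage[T1]{fontenc}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\Id}{\mathbb I}
\newcommand{\PP}{\mathbb P}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\ee}{\mathrm e}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\poly}{poly}

\title{Random sections of complex varieties and deflation of zero and infinite eigenvalues within a polynomial factor of the optimal backward error}
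\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $Q(\lambda)=\lambda^2M+\lambda C+K$ be a regular $n\times n$ matrix polynomial with rational data. This paper considers the smallest complex perturbation of $M$, $C$, $K$ after which prescribed numbers of zero and infinite eigenvalues can be deflated. Staircase algorithms can overestimate it by an unbounded factor. We give a randomized algorithm that finds such a perturbation with component-wise size within a factor $O(n\sqrt{c+\log n})$ of the optimum. Here $c$ counts the requested eigenvalues that the sparsity pattern does not force, and the cost is $n^{O(c)}$ times a polynomial in the input length. For norm-wise and column-wise errors, $k$ eigenvalues are obtained within a polynomial factor in time $k^{O(k)}$ times a polynomial. Both algorithms use exact arithmetic. They rest on a geometric theorem: if a complex algebraic variety of codimension $c$ contains a point $v$, and $G$ is a complex Gaussian matrix with $c$ columns, then with probability at least $1-\ee/T^2$ the variety contains a point $Gt$ with $\|t\|_2\le T\|v\|_2$. This bound is independent of the degree and of all dimensions. For real perturbations, approximating the component-wise distance within a factor $2^n$ is NP-hard already for six eigenvalues.
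\end{abstract}

\section{Introduction}

We study the removal of zero and infinite eigenvalues from the quadratic eigenvalue problem
\begin{equation}\label{eq:qep}
Q(\lambda)x=(\lambda^2M+\lambda C+K)x=0,\qquad M,C,K\in\CC^{n\times n}.
\end{equation}
Throughout, $Q$ is regular, that is, $\det Q(\lambda)\not\equiv0$, and eigenvalues are counted with algebraic multiplicity.

The \texttt{quadeig} algorithm \cite{HMT} removes the eigenvalues that are visible in the ranks of $M$ and $K$. In \texttt{KVADeig}, Drma\v{c} and \v{S}ain Glibi\'{c} \cite{DSG} continue along the Jordan chains with the staircase algorithm of \cite{VD}. They ask how software can distinguish large finite eigenvalues from perturbed infinite ones. Their examples show that the answer should be based on a fine measure of the perturbation, such as
\begin{equation}\label{eq:cw}
|\delta M|\le\epsilon\,\Xi_M,\qquad|\delta C|\le\epsilon\,\Xi_C,\qquad|\delta K|\le\epsilon\,\Xi_K,
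\end{equation}
with nonnegative reference matrices, for instance $\Xi_M=|M|$, $\Xi_C=|C|$, $\Xi_K=|K|$.

This question can be posed as a nearness problem. Let $\omega(k_0,k_\infty)$ be the infimum of all $\epsilon$ for which a complex perturbation (\ref{eq:cw}) produces a regular polynomial with at least $k_0$ zero and $k_\infty$ infinite eigenvalues. Deflating that many eigenvalues is justified when $\omega(k_0,k_\infty)$ is below the uncertainty in the data, and it is not justified when $\omega(k_0,k_\infty)$ is above it. A backward error analysis of a deflation algorithm bounds such a distance from above. It says nothing about the eigenvalues that the algorithm leaves behind. These may be spurious, even if the perturbations are measured in norm.

\begin{example}\label{ex:stair}
The following failure is of the kind studied by Edelman and Ma \cite{EM}. Let $0<\epsilon\ll1$, $\delta=\sqrt{\epsilon-\epsilon^2}$, $M=0$, $C=-\Id_3$ and
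\[
K=\begin{pmatrix}0&1&0\\ \epsilon&0&\delta\\0&0&0\end{pmatrix}.
\]
If the entry $\epsilon$ is set to zero, all three finite eigenvalues become zero. The singular values of $K$ are $1,\sqrt\epsilon,0$, so the first staircase step removes the null vector $(\delta,0,-\epsilon)^T$. In the basis $e_2$, $(\epsilon,0,\delta)^T/\sqrt\epsilon$ of its orthogonal complement, the remaining block is
$\sqrt\epsilon\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$.
With any threshold below $\sqrt\epsilon$ the algorithm stops and reports one zero eigenvalue. This happens in exact arithmetic, with ranks decided by the SVD. The variant that compresses rows fails in the same way on $K^T$. \hfill$\diamond$
\end{example}

Guarantees are known for some special cases; see \cite{NP} for a recent survey. For a single eigenvalue the issue is the component-wise distance of a matrix to singularity. Rump \cite{Rump}, settling a conjecture of Demmel \cite{Demmel}, determined it up to a factor $O(n)$; see also \cite{Zhang}. Its exact computation over $\RR$ is NP-hard \cite{PR}. For unstructured perturbations in the spectral norm there are the singular value formulas of Malyshev \cite{Malyshev}, Mengi \cite{Mengi}, and Karow and Mengi \cite{KM}. Beyond two eigenvalues, these works use assumptions on the maximizer of a nonconvex problem. For structured perturbations, the methods of \cite{Mailybaev,LSS} compute local solutions. We do not know of an earlier polynomial time method that approximates $\omega(k_0,k_\infty)$ within a polynomial factor, even when $k_0+k_\infty=2$.

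Our main result is that no rank decisions are needed for this purpose. To satisfy $c$ polynomial conditions it suffices to search in $c$ \emph{random} directions, chosen without looking at $Q$. Theorem \ref{thm:section} shows that the resulting system in $c$ unknowns has a small solution, regardless of the degree and the singularities of the variety. For data with rational real and imaginary parts, of total bit length $L$, this has the following consequences.
\begin{itemize}
\item A complex perturbation (\ref{eq:cw}) with $\epsilon=O(n\sqrt{c+\log n})\,\omega(k_0,k_\infty)$ can be found in $(2n)^{O(c)}\poly(L)$ bit operations (Corollary \ref{cor:cw}). The number $c\le k_0+k_\infty$ excludes all eigenvalues forced by sparsity. The method applies to every linear structure (Theorem \ref{thm:main}) and to the component-wise distance to a prescribed nullity (Corollary \ref{cor:rank}).
\item For norm-wise and column-wise errors, a polynomial factor is achieved in $(2k)^{O(k)}\poly(L)$ bit operations, where $k=k_0+k_\infty$ (Theorem \ref{thm:fpt}).
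\end{itemize}
In both cases the bound holds with probability at least $3/4$, and any returned perturbation has the required eigenvalues exactly. The bounds are linear in the optimal error and need no gap or genericity assumption. The algorithms compute with algebraic numbers; we do not analyze a floating point version.

\subsection{Outline of the paper}
In \S\ref{S:setup} we express deflation by polynomial equations and count them. The geometric theorem is proved in \S\ref{S:sections}. In \S\ref{S:structured} we turn it into an algorithm for structured and component-wise errors. The faster method for norm-wise and column-wise errors is given in \S\ref{S:fpt}. In \S\ref{S:limits} we show, under standard complexity assumptions, that the exponent $O(c)$ is needed for general linear structures and that the component-wise result has no analogue for real perturbations. Open questions are listed in \S\ref{S:end}.

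\section{The equations of deflation}\label{S:setup}

A \emph{linear structure} is a list $E_1(\lambda),\ldots,E_N(\lambda)$ of $n\times n$ matrix polynomials of degree at most two. For $z\in\CC^N$ write
\begin{equation}\label{eq:f}
Q_z(\lambda)=Q(\lambda)+\sum_{i=1}^Nz_iE_i(\lambda),\qquad
\det Q_z(\lambda)=\sum_{j=0}^{2n}f_j(z)\lambda^j .
\end{equation}
Each $f_j$ is a polynomial of degree at most $n$. Fix $k_0,k_\infty\ge0$ with $1\le k=k_0+k_\infty\le2n$. Let $J$ consist of the $k$ indices $j$ with $j<k_0$ or $j>2n-k_\infty$, and put
\begin{equation}\label{eq:Z}
\cV=\{z: f_j(z)=0,\ j\in J\},\quad
\cW=\{z: f_j(z)=0,\ 0\le j\le 2n\},\quad \cZ=\cV\setminus\cW .
\end{equation}
Then $z\in\cZ$ if and only if $Q_z$ is regular and has at least $k_0$ zero and $k_\infty$ infinite eigenvalues. We call such $z$ \emph{feasible}. For feasible $z$, the staircase algorithm in exact arithmetic removes these eigenvalues from $Q_z$ without truncation. Set
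\[
d_p=\inf\{\|z\|_p: z\in\cZ\}.
\]
Since $Q$ is regular, $0\notin\cW$. Since $\cV$ is closed, $d_p=0$ only if $0$ is feasible.

We say that an integer $1\le c\le k$ is \emph{admissible} if at most $c$ of the polynomials $f_j$, $j\in J$, are not identically zero. In that case every irreducible component of $\cV$ has codimension at most $c$. The choice $c=k$ is always admissible.

\subsection{Eigenvalues forced by sparsity}\label{SS:sparse}
To represent (\ref{eq:cw}), take one polynomial $\xi\lambda^le_ie_j^T$ for each nonzero entry $\xi$ of a reference matrix. Here $(i,j)$ is its position, and $l=2,1,0$ for $\Xi_M,\Xi_C,\Xi_K$, respectively. Then $N\le3n^2$ and $\omega(k_0,k_\infty)=d_\infty$.

Call the power $l$ occupied at $(i,j)$ if the $(i,j)$ entry of the coefficient of $\lambda^l$, or of its reference matrix, is nonzero. Let $l^-_{ij}$ and $l^+_{ij}$ be the least and the greatest occupied power, and define
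\begin{equation}\label{eq:s}
s_0=\min_\pi\sum_il^-_{i,\pi(i)},\qquad s_\infty=2n-\max_\pi\sum_il^+_{i,\pi(i)} .
\end{equation}
The permutations $\pi$ use only positions that have an occupied power. These are the usual assignment bounds \cite{Murota}, and they are computable in polynomial time. Expansion of the determinant gives $f_j\equiv0$ for $j<s_0$ and for $j>2n-s_\infty$. Hence
\begin{equation}\label{eq:c}
c=\max(k_0-s_0,0)+\max(k_\infty-s_\infty,0)
\end{equation}
is admissible unless it is zero, in which case $0$ is feasible. For the mobile manipulator in \cite[Example 1.1]{DSG}, with relative perturbations, $s_\infty=8$. Asking for a ninth infinite eigenvalue is thus a problem with $c=1$.

\section{Random sections of complex varieties}\label{S:sections}

A Gaussian matrix will mean a matrix with independent entries of density $\pi^{-1}\ee^{-|y|^2}$ on $\CC$.

\begin{theorem}\label{thm:section}
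Let $\cV,\cW\subset\CC^N$ be algebraic sets with $0\notin\cW$, and let $c\ge1$. Let $v\in\cV\setminus\cW$ lie on an irreducible component of $\cV$ of codimension at most $c$. If $G\in\CC^{N\times c}$ is Gaussian, then for every $T>0$
\begin{equation}\label{eq:section}
\PP\bigl\{Gt\in\cV\setminus\cW\ \text{ for some }t\in\CC^c\text{ with }\|t\|_2\le T\|v\|_2\bigr\}\ \ge\ 1-\frac{\ee}{T^2}.
\end{equation}
\end{theorem}

The proof averages Jensen's formula over a family of hyperplanes. This is a classical device of value distribution theory, where it is used to show that few linear spaces miss an analytic set; see Gruman \cite{Gruman} and the related results in \cite{SW,MSS}. Friedland and Yomdin \cite{FY} compare the distance to a hypersurface with the distance along a suitable line, with constants depending on the degree. Klartag \cite{Klartag} has an estimate free of the degree for a different quantity, the Gaussian measure of a tube. We have not found (\ref{eq:section}) in the literature. The step that removes the dimensions is to condition on all of $G$ except its component along $v$. What remains is a problem about one curve and one random hyperplane.

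\begin{proof}
The case $v=0$ is trivial. By scaling $\cV$ and $\cW$ we may assume $\|v\|_2=1$. The event in (\ref{eq:section}) is semialgebraic, hence measurable.

\emph{Reduction to a curve.} Write $G=va^T+G'$, where $a^T=v^*G$ and $G'=(\Id-vv^*)G$. The vector $a\in\CC^c$ is Gaussian and independent of $G'$. We fix $G'$ and prove the bound for the conditional probability. On $\CC\times\CC^c$ define
\[
\Phi(s,t)=sv+G't,\qquad \ell_a(s,t)=s-a^Tt,\qquad x_*=(1,0).
\]
If $\ell_a(s,t)=0$, then $\Phi(s,t)=Gt$. Also $\Phi(x_*)=v$ and $\ell_a(x_*)=1$.

Let $\cV_0\ni v$ be the component in the statement. In $\CC^{c+1}\times\CC^N$, the graph of $\Phi$ has dimension $c+1$, and $\CC^{c+1}\times\cV_0$ has codimension at most $c$. By the affine dimension theorem \cite[Proposition I.7.1]{Hartshorne}, every component of their intersection has dimension at least one. So $\Phi^{-1}(\cV)$ has a component of positive dimension through $x_*$. Cutting it by hyperplanes through $x_*$ if necessary, we obtain an irreducible algebraic curve $\Gamma$ with $x_*\in\Gamma\subset\Phi^{-1}(\cV)$. The curve does not depend on $a$.

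The set $\Gamma\cap\Phi^{-1}(\cW)$ does not contain $x_*$, so it is finite. It does not contain the origin, because $0\notin\cW$. At a fixed point other than the origin, $\ell_a$ vanishes with probability zero. Thus almost surely no zero of $\ell_a$ on $\Gamma$ is mapped into $\cW$. Define the compact set $\Gamma_T$ and the open set $\mathcal A$ by
\[
\Gamma_T=\{(s,t)\in\Gamma:|s|\le T+2,\ \|t\|_2\le T\},\qquad
\mathcal A=\{a:\ell_a\text{ has no zero on }\Gamma_T\}.
\]
It remains to show that $\PP(\mathcal A)\le\ee/T^2$.

\emph{One measure for all hyperplanes.} Let $\partial\Gamma_T$ be the part of $\Gamma_T$ where $|s|=T+2$ or $\|t\|_2=T$. Let $\mathcal H$ be the real linear span of the constant $1$ and the functions $\log|\ell_a|$, $a\in\mathcal A$. Each $h\in\mathcal H$ is pluriharmonic near $\Gamma_T$. We claim that $\partial\Gamma_T\ne\emptyset$ and
\begin{equation}\label{eq:max}
h(x_*)\le\max_{\partial\Gamma_T}h .
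\end{equation}
For $\theta>0$, let $h(x)+\theta\|x\|_2^2$ attain its maximum over $\Gamma_T$ at $x_0$. Suppose that $x_0\notin\partial\Gamma_T$. A local parametrization of a branch of $\Gamma$ gives a nonconstant holomorphic map $\varphi$ of a disc into $\Gamma_T$ with $\varphi(0)=x_0$. The function $h\circ\varphi+\theta\|\varphi\|_2^2$ has Laplacian $4\theta\|\varphi'\|_2^2$. It is therefore subharmonic and nonconstant, and cannot have a maximum at $0$. Hence $x_0\in\partial\Gamma_T$, and (\ref{eq:max}) follows as $\theta\to0$.

Apply (\ref{eq:max}) to $h$ and $-h$. It shows that $h|_{\partial\Gamma_T}\mapsto h(x_*)$ is a well defined functional of norm one on a subspace of the real continuous functions on $\partial\Gamma_T$. It maps $1$ to $1$. By the Hahn--Banach and Riesz theorems it is represented by a probability measure $\mu$ on $\partial\Gamma_T$. (This is the Arens--Singer construction; see \cite{Gamelin}.) In particular,
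\begin{equation}\label{eq:jensen}
\int\log|\ell_a|\,d\mu=\log|\ell_a(x_*)|=0\qquad\text{for every }a\in\mathcal A .
\end{equation}

\emph{Averaging.} For $y\in\CC$ let $\psi(y)=\max(0,\frac12-\log|y|)$. This function vanishes for $|y|\ge\sqrt\ee$, and its integral over $\CC$ is $\pi\ee/2$. By (\ref{eq:jensen}), $\int\psi(\ell_a)\,d\mu\ge\frac12$ for $a\in\mathcal A$. Tonelli's theorem gives
\begin{equation}\label{eq:avg}
\tfrac12\,\PP(\mathcal A)\le\int\mathbb E\,\psi(\ell_a(x))\,d\mu(x).
\end{equation}
Fix $x=(s,t)\in\partial\Gamma_T$ and put $\sigma=\|t\|_2$. If $\sigma=0$, then $|\ell_a(x)|=T+2$ and $\psi(\ell_a(x))=0$. Otherwise $\ell_a(x)$ has density $(\pi\sigma^2)^{-1}\exp(-|y-s|^2/\sigma^2)$. If $\sigma=T$, this is at most $1/(\pi T^2)$. If $|s|=T+2$, then on the support of $\psi$ it is at most $(\pi\sigma^2)^{-1}\exp(-T^2/\sigma^2)\le1/(\pi T^2)$. In all cases $\mathbb E\,\psi(\ell_a(x))\le\ee/(2T^2)$, and (\ref{eq:avg}) completes the proof.
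\end{proof}

\begin{remark}
The bound is sharp up to the factor $\ee$. Let $c\le N$, $\cW=\emptyset$, $v=e_1$ and $\cV=\{z:z_1=1,\ z_2=\cdots=z_c=0\}$. Almost surely there is exactly one solution $t$, and $1/\|t\|_2$ is the distance of the first row of $G$ from the span of the next $c-1$ rows. Its square has the standard exponential distribution. The failure probability is thus $1-\ee^{-1/T^2}\sim T^{-2}$. With fewer than $c$ columns, the range of $G$ misses $\cV$ almost surely.
\end{remark}

\subsection{Random matrices with rational entries}
Small changes of $G$ may move the solutions a long way, so rounding $G$ requires an argument. Call a random matrix \emph{$\eta$-Gaussian} if the real and imaginary parts of its entries are independent, and their distribution functions are uniformly within $\eta$ of the Gaussian one. By rounding Gaussian quantiles, one can sample such entries in time $\poly(\log(1/\eta))$ as dyadic numbers with $O(\log(1/\eta))$ bits. We always use this choice.

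\begin{lemma}\label{lem:bits}
In Theorem \ref{thm:section}, let $\cV$ and $\cW$ be defined by polynomials of degree at most $n$. Let $G$ be $\eta$-Gaussian, with
\begin{equation}\label{eq:eta}
\eta\le(10n)^{-2c-3}/(400Nc).
\end{equation}
Then the event in (\ref{eq:section}) with $T=6$ has probability at least $0.91$. The probability of any closed convex set of matrices differs from its Gaussian probability by at most $0.01$.
\end{lemma}

\begin{proof}
Regard $G$ as a point of $\RR^{2Nc}$. Suppose that an event meets every line parallel to a coordinate axis in at most $q$ intervals, where a point counts as an interval. Changing the law of one coordinate changes its probability by at most $2q\eta$. Changing all coordinates, one at a time, costs at most $4Ncq\eta$. For convex sets $q=1$.

For the event in (\ref{eq:section}), parametrize such a line as $G(\xi)$, $\xi\in\RR$. Let $g_i$ and $h_j$ be the equations of $\cV$ and $\cW$. On this line the event is the projection of the set of $(\xi,t,y,w)\in\RR\times\CC^c\times\RR^2$ with
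\[
\sum_i|g_i(G(\xi)t)|^2=0,\qquad y\sum_j|h_j(G(\xi)t)|^2=1,\qquad\|t\|_2^2+w^2=36\|v\|_2^2 .
\]
A subset of $\RR^m$ defined by equations of degree at most $d$ has at most $d(2d-1)^{m-1}$ connected components \cite{Milnor}. Here $m=2c+3$ and $d\le5n$, so $q\le(10n)^{2c+3}$. Thus $4Ncq\eta\le0.01$, and $1-\ee/36-0.01>0.91$.
\end{proof}

\section{Deflation with structured backward error}\label{S:structured}

From now on, all input matrices have rational real and imaginary parts and are stored as full arrays. Their total bit length is $L$, and time means bit operations.

\subsection{Solving the reduced system}
We use the following result of real algebraic geometry \cite[Chapter 13]{BPR}. Suppose a subset of $\RR^m$ is given by a bounded number of sign conditions on integer polynomials of degree at most $d\ge2$ with $\tau$-bit coefficients. In time $d^{O(m)}\poly(\tau)$ one can decide whether the set is empty and, if it is not, compute a point in it. The point is given exactly, by rational functions of one real algebraic number, and its norm is at most $2^{\tau d^{O(m)}}$.

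\begin{lemma}\label{lem:solve}
Consider a linear structure with $c$ parameters $t\in\CC^c$, for which the polynomials $f_j$ have degree at most a given $D\ge1$. In time $(2D)^{O(c)}\poly(L)$ one can decide whether $\cZ$ is empty and, if it is not, compute a feasible $t$ with $\|t\|_2\le2d_2$.
\end{lemma}

\begin{proof}
Compute the $f_j$ by interpolation from $(2n+1)(D+1)^c$ determinants. Put $F=\sum_{j\in J}|f_j|^2$ and $R=\sum_{j=0}^{2n}|f_j|^2$, and clear denominators. These are polynomials of degree at most $2D$ in $2c$ real variables, with integer coefficients of $\tau=\poly(L)$ bits. We have $\cZ=\{F=0,\ R>0\}$.

If $F(0)=0$, return $t=0$. Otherwise $F(0)\ge1$. For $\|t\|_2\le1$ we have $|F(t)-F(0)|\le2^\tau(2D+1)^{2c}\|t\|_2$, so $d_2\ge2^{-\tau}(2D+1)^{-2c}$. The cited result decides whether $\cZ$ is empty and, if it is not, bounds $d_2$ from above. Between these bounds find, by bisection, the least integer $i$ such that $\cZ\cap\{\|t\|_2^2\le4^i\}\neq\emptyset$. Return a point of this set. Then $\|t\|_2\le2^i\le2d_2$.
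\end{proof}

\subsection{Putting it together}

\begin{algorithm}[h]
\caption{Deflation on a random section}\label{alg:main}
\begin{flushleft}
\textbf{INPUT:} regular $Q$; $E_1,\ldots,E_N$; $k_0$, $k_\infty$; an admissible $c$\\
\textbf{OUTPUT:} a feasible $z$, or ``none found''
\end{flushleft}
\begin{algorithmic}[1]
\STATE If $0$ is feasible, return $z=0$.
\STATE Draw an $\eta$-Gaussian $G\in\CC^{N\times c}$, with equality in (\ref{eq:eta}).
\STATE Apply Lemma \ref{lem:solve}, with $D=n$, to the structure $t\mapsto Q_{Gt}$.
\STATE If it yields a point $t$, return $z=Gt$. Otherwise return ``none found''.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every regular $Q$, every linear structure and every admissible $c$, Algorithm \ref{alg:main} runs in time $(2n)^{O(c)}\poly(L)$. Any vector $z\in\CC^N$ that it returns is feasible. If $\cZ\ne\emptyset$, then with probability at least $3/4$ it returns a vector with
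\begin{equation}\label{eq:rho}
\|z\|_p\le\rho\,d_p\quad\text{for all }2\le p\le\infty,\qquad
\rho=19\sqrt{N\,(c+\log(100N))}.
\end{equation}
\end{theorem}

\begin{proof}
The entries of $G$ have $O(c\log(2n)+\log N)$ bits, so the first two claims follow from Lemma \ref{lem:solve}. Suppose that $0\notin\cZ\neq\emptyset$, and choose $v\in\cZ$ with $\|v\|_2\le\frac{13}{12}d_2$. Apply Lemma \ref{lem:bits} to the sets (\ref{eq:Z}). With probability at least $0.91$ there is a $t$ with $Gt\in\cZ$ and $\|t\|_2\le6\|v\|_2$. Step 3 then finds a $t$ with $\|t\|_2\le13d_2$.

For a Gaussian row $g$ of length $c$ we have $\mathbb E\,\ee^{\|g\|_2^2/2}=2^c$. By Markov's inequality and a union bound, all $N$ rows satisfy $\|g\|_2^2\le2(c+\log(100N))$ with probability at least $0.99$. This event is closed and convex, so for our $G$ its probability is at least $0.98$. When both events occur,
\[
\|z\|_\infty\le13\sqrt{2(c+\log(100N))}\;d_2 .
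\]
Now use $\|z\|_p\le N^{1/p}\|z\|_\infty$ and $d_2\le N^{1/2-1/p}d_p$.
\end{proof}

For a given norm, keeping the best of $r$ independent runs lowers the failure probability to $4^{-r}$.

\subsection{Component-wise backward error}

Theorem \ref{thm:main} with $p=\infty$, applied to the structure of \S\ref{SS:sparse}, gives the following.

\begin{corollary}\label{cor:cw}
Let $Q$ be regular and let $\Xi_M,\Xi_C,\Xi_K$ have $N\ge1$ nonzero entries in total. Let $c\ge1$ be given by (\ref{eq:c}), and suppose $\omega(k_0,k_\infty)<\infty$. In time $(2n)^{O(c)}\poly(L)$ one can compute, with probability at least $3/4$, a complex perturbation (\ref{eq:cw}) with
\[
\epsilon\le19\sqrt{N\,(c+\log(100N))}\ \omega(k_0,k_\infty)
\]
that produces a regular polynomial with at least $k_0$ zero and $k_\infty$ infinite eigenvalues.
\end{corollary}

The factor is $O(n\sqrt{c+\log n})$ in general, and $O(\sqrt{n(c+\log n)})$ if $N=O(n)$.

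\begin{remark}
Scaling and balancing, which are important in \cite{DSG}, have no effect here. Replace $Q(\lambda)$ by $D_lQ(\gamma\lambda)D_r$, with $\gamma>0$ and positive diagonal $D_l$, $D_r$, and scale the reference matrices in the same way. Each $f_j$ is multiplied by a nonzero constant, so $\cZ$ does not change.
\end{remark}

\begin{remark}
Corollary \ref{cor:cw} gives a two-sided estimate of the number of eigenvalues that may be declared infinite. Let $\kappa(\epsilon)$ be the largest number of infinite eigenvalues of a regular polynomial allowed by (\ref{eq:cw}). Fix $c$ and a rational $\rho'\ge\rho$. Run the algorithm with $k_0=0$ for each $k_\infty\le\min(s_\infty+c,2n)$. Let $\widehat k$ be the largest value for which it returns a perturbation of size at most $\rho'\epsilon$, or zero if there is none. Then
\[
\min\{\kappa(\epsilon),\,s_\infty+c\}\le\widehat k\le\kappa(\rho'\epsilon).
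\]
The right inequality always holds, and the left one holds with probability at least $3/4$.
\end{remark}

The same method extends the approximation of the distance to singularity \cite{Rump} to any fixed nullity.

\begin{corollary}\label{cor:rank}
Let $A\in\CC^{n\times n}$, let $\Xi\ge0$ have $N\ge1$ nonzero entries, and let $1\le\nu\le n$. Let $\omega_\nu$ be the least $\epsilon$ such that $\rank(A+\Delta)\le n-\nu$ for some complex $\Delta$ with $|\Delta|\le\epsilon\,\Xi$. If $\omega_\nu<\infty$, such a $\Delta$ with
$\epsilon\le19\sqrt{N(\nu^2+\log(100N))}\,\omega_\nu$
can be computed in time $(2n)^{O(\nu^2)}\poly(L)$, with probability at least $3/4$.
\end{corollary}

\begin{proof}
Parametrize the perturbed matrices as $A_z$, $z\in\CC^N$. The matrices of rank at most $n-\nu$ form an irreducible variety of codimension $\nu^2$. By the affine dimension theorem, every component of $\cV=\{z:\rank A_z\le n-\nu\}$ has codimension at most $c=\nu^2$. The set $\cV$ is defined by minors, which have degree at most $n$. Take $\cW=\emptyset$ and repeat the proof of Theorem \ref{thm:main}. In Lemma \ref{lem:solve} use $R=1$, and let $F(t)$ be the sum of the squared moduli of the minors of $A_{Gt}$ of order $n-\nu+1$. Up to sign, $F(t)$ is a coefficient of the characteristic polynomial of $A_{Gt}^*A_{Gt}$. It can therefore be evaluated in polynomial time and interpolated from $(2n+1)^{2c}$ values.
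\end{proof}

\section{Norm-wise and column-wise backward error}\label{S:fpt}

The factor $(2n)^{O(c)}$ comes from the degree of the reduced equations. We now make that degree independent of $n$ for perturbations of the form
\begin{equation}\label{eq:SEW}
Q_E(\lambda)=Q(\lambda)+S\,E\,W(\lambda),\qquad E\in\CC^{m\times p}.
\end{equation}
Here $S$ is a given $n\times m$ matrix and $W(\lambda)$ is a given $p\times n$ polynomial of degree at most two. This is a linear structure in the entries of $E$. Let $d_F$ and $d_{\rm sp}$ be the infima of $\|E\|_F$ and $\|E\|_2$ over feasible $E$.

\subsection{Feasible perturbations of low rank}

\begin{lemma}\label{lem:lowrank}
Let $E$ be feasible and $\theta>0$. There is a feasible $E'$ with $\rank E'\le2k$ and
$\|E'\|_F\le\min(\|E\|_F,\sqrt k\,\|E\|_2)+\theta$. In particular, $d_F\le\sqrt k\,d_{\rm sp}$.
\end{lemma}

\begin{proof}
For a square matrix polynomial $F$, let $\mathcal N(F)$ be the space of finite sums $x=\sum_{j\ge1}x_j\lambda^{-j}$, $x_j\in\CC^n$, for which $Fx$ is a polynomial. This is the kernel of $F$ acting on vector Laurent series modulo power series. By the Smith form, its dimension is the order of $\det F$ at zero, and it is infinite if $\det F\equiv0$. Let $\sigma$ denote multiplication by $\lambda$ followed by deletion of the constant term. The space $\mathcal N(F)$ is invariant under $\sigma$.

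Since $E$ is feasible, $\mathcal N(Q_E)$ has finite dimension, at least $k_0$. It therefore has a $\sigma$-invariant subspace $\mathcal N_0$ of dimension $k_0$. Let $\mathcal R_0\subset\CC^p$ consist of the coefficients of $\lambda^{-1}$ in $Wx$, $x\in\mathcal N_0$. Then $\dim\mathcal R_0\le k_0$. The coefficient of $\lambda^{-1-j}$ in $Wx$ is the coefficient of $\lambda^{-1}$ in $W\sigma^jx$, so it also lies in $\mathcal R_0$. Consequently, if $E'$ agrees with $E$ on $\mathcal R_0$, then $\mathcal N_0\subset\mathcal N(Q_{E'})$, and $\lambda^{k_0}$ divides $\det Q_{E'}$.

The same argument for $\lambda^2Q(1/\lambda)$ and $\lambda^2W(1/\lambda)$ gives a space $\mathcal R_\infty$ of dimension at most $k_\infty$. Let $P$ be the orthogonal projector onto $\mathcal R_0+\mathcal R_\infty$. Every $E'$ with $E'P=EP$ belongs to $\cV$. Moreover, $\rank P\le k$ and $\|EP\|_F\le\min(\|E\|_F,\sqrt k\|E\|_2)$.

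It remains to ensure regularity. Choose $\lambda_0$ so that $Q(\lambda_0)$ and $Q_E(\lambda_0)$ are nonsingular. The matrix $B=Q_{EP}(\lambda_0)$ has nullity $\nu\le k$. If $\nu=0$, take $E'=EP$. Otherwise let the columns of $X$ and $Y$ be bases of $\ker B$ and $\ker B^*$, and put
\[
Z_1=S^*Y,\qquad Z_2=(\Id-P)W(\lambda_0)X .
\]
Both have rank $\nu$, because $B+SE(\Id-P)W(\lambda_0)$ is nonsingular. Let $E'=EP+\tau Z_1Z_2^*$. Then $E'P=EP$ and $\rank E'\le2k$. The matrix
\[
Y^*SZ_1Z_2^*W(\lambda_0)X=(Z_1^*Z_1)(Z_2^*Z_2)
\]
is nonsingular, so $\det Q_{E'}(\lambda_0)$ has a zero of exact order $\nu$ at $\tau=0$. Any sufficiently small $\tau\ne0$ gives the claim.
\end{proof}

\subsection{Two successive sections}

The range of $E'$ is unknown. However, Theorem \ref{thm:section} can be applied to a family that depends on this range, and the result is a row space that does not depend on it. A combination of sketching with a polynomial system solver was used earlier for weighted low rank approximation \cite{RSW}.

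\begin{theorem}\label{thm:fpt}
Let $Q$ be regular and consider the complex perturbations (\ref{eq:SEW}). There is a randomized algorithm that runs in time $(2k)^{O(k)}\poly(L)$ and returns a feasible $E$ or ``none found''. If a feasible matrix exists, then with probability at least $3/4$ it returns $E$ with
\begin{equation}\label{eq:fpt}
\|E\|_2\le\gamma\sqrt{k(m+k^3)(p+k^2)}\;d_F\le\gamma\,k\sqrt{(m+k^3)(p+k^2)}\;d_{\rm sp},
\end{equation}
where $\gamma$ is an absolute constant.
\end{theorem}

\begin{proof}
If $E=0$ is feasible, return it. Otherwise let $r=\min(m,2k)$. Draw independent $\eta$-Gaussian matrices $H_1,\ldots,H_k\in\CC^{r\times p}$ and $G_1,\ldots,G_k\in\CC^{m\times kr}$. Here $\eta$ is the right-hand side of (\ref{eq:eta}) for $c=k$ and $N=\max(rp,mkr)$. Let $H\in\CC^{kr\times p}$ have the block rows $H_j$. Apply Lemma \ref{lem:solve} to the family
\[
E(t)=\Bigl(\sum_{j=1}^kt_jG_j\Bigr)H,\qquad t\in\CC^k .
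\]

\emph{Cost.} We have $\rank E(t)\le kr\le2k^2$ for every $t$. Hence $\det Q_{E(\tau t)}(\lambda)$ has degree at most $2k^2$ in $\tau$, for all $t$ and $\lambda$. The reduced polynomials therefore have degree at most $D=2k^2$. The random entries have $\poly(L)$ bits, so Lemma \ref{lem:solve} gives the stated time.

\emph{The first section.} By Lemma \ref{lem:lowrank} there is a feasible $E'=UY'$, where $U\in\CC^{m\times r}$ has orthonormal columns and $\|Y'\|_F\le2d_F$. Apply Lemma \ref{lem:bits} to the linear structure $Y\mapsto Q_{UY}$ on $\CC^{r\times p}$, with $c=k$ and $v=Y'$. That lemma does not require rational data. With probability at least $0.91$ there is $u\in\CC^k$, $\|u\|_2\le12d_F$, for which $U\sum_ju_jH_j$ is feasible. This matrix equals $X'H$, where
\[
X'=(u_1U,\ldots,u_kU)\in\CC^{m\times kr},\qquad\|X'\|_F\le12\sqrt r\,d_F .
\]

\emph{The second section.} Condition on such an $H$. Apply Lemma \ref{lem:bits} to the structure $X\mapsto Q_{XH}$ on $\CC^{m\times kr}$, with $c=k$ and $v=X'$. With probability at least $0.91$, $E(t)$ is feasible for some $t$ with $\|t\|_2\le72\sqrt r\,d_F$. The computed $t$ then satisfies $\|t\|_2\le144\sqrt r\,d_F$.

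\emph{Size of the output.} We have
\[
\|E(t)\|_2\le\|t\|_2\,\|(G_1,\ldots,G_k)\|_2\,\|H\|_2 .
\]
A real standard Gaussian $a\times b$ matrix has norm above $\sqrt a+\sqrt b+4$ with probability at most $\ee^{-8}$ \cite[Theorem II.13]{DS}. Splitting into real and imaginary parts shows that a complex Gaussian $a\times b$ matrix has norm at most $6\sqrt{a+b}$ with probability at least $0.99$. By Lemma \ref{lem:bits}, each of the bounds
\[
\|(G_1,\ldots,G_k)\|_2\le6\sqrt{m+k^2r},\qquad\|H\|_2\le6\sqrt{p+kr}
\]
holds with probability at least $0.98$. The total failure probability is at most $2(0.09)+2(0.02)<1/4$. Since $r\le2k$, the first inequality in (\ref{eq:fpt}) follows. The second follows from Lemma \ref{lem:lowrank}.
\end{proof}

To recover the error measures of \cite{HMT,DSG}, take $S=\Id_n$ and
\[
E=(E_M,\ E_C,\ E_K),\qquad W(\lambda)=\begin{pmatrix}\lambda^2D_M\\ \lambda D_C\\ D_K\end{pmatrix},
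\]
with nonnegative rational diagonal weights. Thus $\delta M=E_MD_M$, and similarly for $C$ and $K$.

If the weights are multiples of the identity, such as the rounded norms of the coefficients, the norm-wise backward error is the largest of $\|E_M\|_2$, $\|E_C\|_2$, $\|E_K\|_2$. It lies between $\|E\|_2/\sqrt3$ and $\|E\|_2$. Theorem \ref{thm:fpt} attains its optimum within a factor $O(k(n+k^3))$.

If the weights are the rounded column norms, the column-wise backward error is the largest column norm of $E$. It lies between $\|E\|_F/\sqrt{3n}$ and $\|E\|_2$, and the factor is $O(\sqrt{kn}\,(n+k^3))$. Neither bound depends on the relative sizes of $M$, $C$ and $K$.

\section{Limits of efficient deflation}\label{S:limits}

Both results of this section use Valiant's representation of formulas by determinants \cite{Valiant}. Take a directed graph on the vertices $0,\ldots,n$, with labelled edges that go from smaller to larger vertices. Let $g$ be the sum, over all paths from $0$ to $n$, of the products of the labels. If $\Omega$ is the weighted adjacency matrix, then $g=((\Id-\Omega)^{-1})_{0n}$. Hence deleting the last row and the first column of $\Id-\Omega$ leaves an $n\times n$ matrix with determinant $\pm g$.

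Products are realized by joining graphs in series and sums by joining them in parallel. Multiple edges are avoided by inserting edges with label $1$. Each leaf of a formula then occupies exactly one entry. If every label is a constant, $\lambda$, or a parameter, the matrix has the form (\ref{eq:f}) with $M=0$.

\subsection{The exponent}

\begin{proposition}\label{prop:eth}
Assume the exponential time hypothesis for randomized algorithms. Then no bounded-error algorithm decides whether $\cZ\ne\emptyset$, for arbitrary linear structures, in time $\phi(k)L^{o(k)}$ with computable $\phi$.
\end{proposition}

\begin{proof}
Take a graph on $\{1,\ldots,m\}$ and an integer $q\le m$. Let $u(x)=\prod_{i=1}^m(x-i)$. Let $h(x,y)$ be the polynomial of degree less than $m$ in each variable that is $0$ on pairs of adjacent vertices and $1$ on all other pairs, including the pairs $(i,i)$. Put
\[
g=\sum_{i=1}^q\lambda^{i-1}u(z_i)+\lambda^q\sum_{i<j}h(z_i,z_j)+\lambda^{q+1}.
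\]
This has a formula of bit length $\poly(m)$, and $g$ is a nonzero polynomial in $\lambda$ for every $z$. It is divisible by $\lambda^{q+1}$ exactly when $z_1,\ldots,z_q$ are the vertices of a $q$-clique. With $k_0=q+1$ and $k_\infty=0$, the assumed algorithm would decide the existence of a $q$-clique in time $\phi(q+1)m^{o(q)}$. The hypothesis excludes this \cite{CHKX}.
\end{proof}

An approximation of $d_p$ within any finite factor decides whether $\cZ$ is empty. So the exponent in Theorem \ref{thm:main} has the right order for general linear structures.

\subsection{Real perturbations}

Theorem \ref{thm:section} has no analogue for real solutions of $c$ equations, since one real equation can define a single point. The next result shows that no other efficient method can take its place, unless NP has polynomial time algorithms.

\begin{theorem}\label{thm:real}
Given a regular $Q$ with integer coefficients and a rational $\epsilon>0$, consider real perturbations (\ref{eq:cw}) with $\Xi_M=|M|$, $\Xi_C=|C|$, $\Xi_K=|K|$. It is NP-hard to distinguish the following cases:
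\begin{itemize}
\item[(a)] some perturbation of size at most $\epsilon$ gives a regular polynomial with at least six zero eigenvalues;
\item[(b)] no perturbation of size at most $2^n\epsilon$ does.
\end{itemize}
The same holds for infinite eigenvalues.
\end{theorem}

\begin{proof}
Given nonnegative integers $a_1,\ldots,a_m$, $b$ and $r\le m$, it is NP-complete to decide whether some $x\in\{0,1\}^m$ satisfies $\sum x_i=r$ and $\sum a_ix_i=b$. (Pad a subset sum instance with zeros.) Let $\ell$ be the bit length of the instance, and put
\[
g(x,\lambda)=\prod_{i=1}^m\bigl(1+x_i(\lambda+a_i\lambda^5)\bigr)-\bigl((1+\lambda)^r+b\lambda^5\bigr)+\lambda^{5m+1}.
\]
This polynomial is monic in $\lambda$. Write $p_j=\sum_ix_i^j$. The formal logarithms of the product and of $(1+\lambda)^r+b\lambda^5$ differ by
\begin{equation}\label{eq:log}
\sum_{j=1}^5\frac{(-1)^{j-1}}{j}(p_j-r)\lambda^j+\Bigl(\sum_ia_ix_i-b\Bigr)\lambda^5+O(\lambda^6).
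\end{equation}
Thus $\lambda^6$ divides $g(x,\cdot)$ whenever $x$ solves the instance.

Build the graph of $g$, in which each $x_i$ labels one edge. Replace that edge by two parallel paths of length two, with labels $(\Lambda,1)$ and $(-\Lambda,1)$. This gives a regular integer pencil $Q$ with determinant $\pm g(0,\lambda)$. Its order $n=O(m)$ does not depend on the integer $\Lambda$. Set $\epsilon=1/\Lambda$. If $x$ is a solution, changing the $i$th label $\Lambda$ to $\Lambda+x_i$ for each $i$ establishes (a).

Conversely, suppose that a real perturbation of size at most $\epsilon'=2^n/\Lambda$ gives six zero eigenvalues, where $\Lambda$ is so large that $4n\epsilon'\le1$. Divide the column of each interior vertex by its perturbed unit entry. The result is again the matrix of the graph, with each label multiplied by a factor in $[1-4\epsilon',1+4\epsilon']$. The $i$th pair of paths has a real total weight $x_i$, with
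\[
|x_i|\le16\epsilon'\Lambda=2^{n+4}.
\]
Regard each pair again as one edge with this label. There are at most $2^n$ paths, each with at most $n$ edges, and the other labels have relative errors at most $4\epsilon'$. Hence the coefficients of the perturbed path polynomial differ from those of $g(x,\cdot)$ by at most $2^{\poly(\ell)}/\Lambda$. Here and below the polynomial does not depend on $\Lambda$. The coefficients of $\lambda,\ldots,\lambda^5$ in $g(x,\cdot)$ therefore obey this bound.

The first five coefficients of the logarithm of a series with constant term $1$ are fixed polynomials in the first five coefficients of the series. The latter are bounded by $2^{\poly(\ell)}$ for both series in question. By (\ref{eq:log}),
\[
|p_j-r|\le\zeta\quad(1\le j\le4),\qquad
\Bigl|\frac{p_5-r}5+\sum_ia_ix_i-b\Bigr|\le\zeta,\qquad \zeta=\frac{2^{\poly(\ell)}}\Lambda .
\]
It follows that $\sum_ix_i^2(1-x_i)^2=p_2-2p_3+p_4\le4\zeta$. Since $x$ is real, each $x_i$ is within $4\sqrt\zeta$ of some $\widehat x_i\in\{0,1\}$. Choose $\Lambda=2^{\poly(\ell)}$ large enough. Then the integers $\sum\widehat x_i-r$ and $\sum a_i\widehat x_i-b$ have modulus less than one, so $\widehat x$ solves the instance. An instance without a solution thus gives case (b).

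Exchanging $M$ and $K$ gives the statement for infinite eigenvalues.
\end{proof}

\section{Concluding remarks}\label{S:end}

Whether a fixed number of eigenvalues may be declared zero or infinite can be decided in randomized polynomial time, up to a polynomial factor in the tolerance, for complex perturbations of any linear structure. In the component-wise setting only the eigenvalues not explained by sparsity count towards that number. The reason is geometric: $c$ random directions reach a complex variety of codimension $c$ with coefficients comparable to its distance.

Three questions remain open. First, we do not know whether the component-wise problem can be solved within a polynomial factor in time $\phi(c)\poly(L)$. Proposition \ref{prop:eth} does not exclude this, because it uses parameters that occur in many entries. Second, Theorem \ref{thm:real} leaves the real problem open for two to five eigenvalues. Third, a practical method would solve the reduced system in floating point arithmetic, for instance by homotopy continuation, and its rounding errors would need a separate analysis.

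\end{document}
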